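# The price of $n$-symmetry in kernel tests of independence and interaction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Positive definite independent (PDI) kernels are required to be $n$-symmetric, although the tests built from them make sense without this hypothesis. We ask how much statistical efficiency the hypothesis can cost. For two variables with $d+1$ values each, we consider the least factor of efficiency that must be given up to replace an arbitrary kernel by a PDI kernel, simultaneously against all local alternatives. We prove that it lies between $d^{1/20}/4$ and $6d^{7/15}$. If only one alternative has to be matched, the factor is below $\sqrt3$ for two variables, but grows polynomially in $d$ for three or more. For $n$ variables, the general bound $d^{(n-1)/2}$ on the first factor is attained exactly when $d\in\{1,2,4,8\}$. The proofs study how close the partial transpose of a positive semidefinite matrix can be to its negative.

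**Contents.** 1 Introduction. 2 Preliminaries and Notation. 3 Two prices of $n$-symmetry. 4 A polynomial lower bound. 5 A power saving in the upper bound. 6 Several variables and kernels of order $k$. 7 Discussion and Future Work. A Efficiency and sample size.

## 1 Introduction

Many tests of dependence evaluate a quadratic form at an empirical interaction measure. Examples are distance covariance (Székely et al., 2007), HSIC and dHSIC (Gretton et al., 2005; Pfister et al., 2018), the kernel Lancaster test (Sejdinovic et al., 2013) and distance multivariance (Böttcher et al., 2019). Guella (2024) treats them together through the statistic

$$\hat T_N=\int_{\mathbb X_n}\int_{\mathbb X_n}(-1)^k\,\mathfrak I(u,v)\,d\Lambda_k^n[\hat P_N](u)\,d\Lambda_k^n[\hat P_N](v).\tag{1}$$

Here $\mathbb X_n=X_1\times\dots\times X_n$, $\hat P_N$ is the empirical measure, $\Lambda_k^n$ is the generalized Lancaster interaction, and $\mathfrak I$ is a PDI$_k$ kernel.

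The definition of a PDI$_k$ kernel has two parts. One is the positivity that makes (1) a squared seminorm. The other is $n$-symmetry:

$$\mathfrak I(u,v)\ \text{ is unchanged when } u_i \text{ and } v_i \text{ are exchanged, for each } i.\tag{2}$$

Every Kronecker product satisfies (2), and in Guella (2024) the condition is adopted to keep the combinatorics manageable. The statistic does not need it. On the other hand, it cannot simply be enforced by averaging over the exchanges, because averaging can destroy positivity. This leads to our question.

*Given a test of the form (1) whose kernel is not $n$-symmetric, is there a PDI kernel that does as well with a bounded multiple of the sample size?*

We compare tests by their efficiency against weak departures from independence. Up to constants that depend only on the level and the power, this efficiency is inversely proportional to the sample size needed (Lemma 1). Suppose each $X_i$ has $d+1$ points. Let $U_n(d)$ be the worst loss of efficiency when one PDI kernel must match a given kernel against all alternatives. Let $V_n(d)$ be the worst loss when the PDI kernel may be chosen knowing the alternative.

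The answer is negative already for independence of two variables. Our main result is

$$\tfrac14\,d^{1/20}\ \le\ U_2(d)\ \le\ 6\,d^{7/15}.\tag{3}$$

Knowing the alternative removes the problem for two variables, since $V_2(d)=\sqrt{3d/(d+2)}$. It does not do so for three variables:

$$c\,d^{1/40}\ \le\ V_3(d)\ \le\ 22\,d^{7/15}.\tag{4}$$

Thus there are interactions of three variables against which every PDI kernel needs polynomially more observations than a kernel of rank one. The exponents in (3) and (4) do not match, and we do not determine the true ones.

Kernel selection for power has been studied within prescribed families, for instance by Gretton et al. (2012) and Hua et al. (2014). We know of no earlier comparison of the whole PDI class with unrestricted kernels. The work closest to our proofs comes from other subjects. Condition (2) is invariance under the partial transposition of quantum information theory (Peres, 1996). The classical composition formulas of Hurwitz and Radon give a loss of order $\sqrt{\log d}$. To reach a power of $d$, we use graphs whose negative eigenvalues carry almost all of their squared Hilbert–Schmidt norm. This phenomenon was found by Elphick and Linz (2024), and Zhang (2024) showed that their examples are extremal. We transfer it to partial transposes using products of swap operators indexed by a random binary code.

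In Section 2 we translate kernels into operators. In Section 3 we define the two prices and obtain their exact values in several cases. In particular, Theorem 9 shows that $U_n(d)\le d^{(n-1)/2}$, with equality if and only if $d\in\{1,2,4,8\}$. The two halves of (3) are proved in Sections 4 and 5. Section 6 covers any number of variables and any order $k$. Appendix A relates efficiency to sample size.

## 2 Preliminaries and Notation

All vector spaces are real and finite dimensional. A positive operator is a symmetric positive semidefinite one, and $A\preceq B$ means that $B-A$ is positive. Table 1 lists the main symbols.

| Symbol | Description and location |
|---|---|
| $H_i$, $H$, $\mathcal H_k$ | Spaces of centered densities (Subsection 2.1) |
| $A_{\mathfrak I}$, $e(A,h)$ | Operator of a kernel and its efficiency (Subsection 2.1) |
| $\Vert\cdot\Vert_2$, $\Vert\cdot\Vert_\infty$ | Hilbert–Schmidt norm and operator norm |
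| $\Gamma_F$, $\mathcal S$, $W'$ | Partial transposes and their average (Subsection 2.2) |
| $\rho(s)$ | Hurwitz–Radon number (Subsection 2.3) |
| $U$, $V$ | Uniform and pointwise prices (Definition 4) |
| $\widehat W$ | Realignment of $W$ (Section 5) |

*Table 1: Notation.*

### 2.1 Kernels, interactions and efficiency

Let $2\le k\le n$. Let $X_i$ have $d_i+1\ge2$ points, let $Q_i$ be a probability of full support on $X_i$, and put $Q=Q_1\times\dots\times Q_n$. The functions of mean zero form a subspace $H_i\subset L^2(Q_i)$ of dimension $d_i$. Inside $L^2(Q)$ we set

$$H_F=\bigotimes_{i\in F}H_i,\qquad \mathcal H_k=\bigoplus_{|F|\ge k}H_F,\qquad H=\mathcal H_n=H_1\otimes\dots\otimes H_n .$$

The space $\mathcal M_k(\mathbb X_n)$ consists of the signed measures whose marginals on $k-1$ coordinates vanish. These are exactly the measures $hQ$ with $h\in\mathcal H_k$.

We need only two properties of $\Lambda_k^n$, both given in Guella (2024). First, it takes values in $\mathcal M_k(\mathbb X_n)$. Second, $\Lambda_k^n[P]-P$ is a fixed linear combination of products of marginals $P_\pi$, over partitions $\pi$ whose blocks have fewer than $k$ elements. The Streitberg interaction has these properties with $k=n$, and so do the lattice interactions of order $k$ of Guella (2026). All our results hold for them as well.

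We call a symmetric kernel $\mathfrak I$ on $\mathbb X_n$ *admissible of order $k$* if

$$(-1)^k\iint\mathfrak I\,d\mu\,d\mu\ge0\quad\text{for all }\mu\in\mathcal M_k(\mathbb X_n).$$

A PDI$_k$ kernel is an admissible kernel that satisfies (2). Let $K_{\mathfrak I}$ be the integral operator of $(-1)^k\mathfrak I$ on $L^2(Q)$, and let $A_{\mathfrak I}$ be its compression to $\mathcal H_k$. Admissibility means that $A_{\mathfrak I}$ is positive. The *efficiency* of a nonzero positive operator $A$ in the direction $h\in\mathcal H_k$ is

$$e(A,h)=\frac{\langle Ah,h\rangle}{\|A\|_2}.$$

This is the usual signal to noise ratio of a weighted chi-square statistic (see Ingster and Suslina, 2003). Its meaning is given by the next lemma, proved in Appendix A.

**Lemma 1.** *Let $0<\alpha<\beta<1$. There are $c,C>0$, depending only on $\alpha$ and $\beta$, with the following property. Let $\mathfrak I$ be admissible with $A=A_{\mathfrak I}\ne0$, and reject when $N\hat T_N$ exceeds the $1-\alpha$ quantile of its limit law under $Q$. Let the sample be drawn from $(1+th/\sqrt N)Q$, where $h\in\mathcal H_k$. Then the limiting power is less than $\beta$ if $t^2e(A,h)\le c$, and greater than $\beta$ if $t^2e(A,h)\ge C$.*

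So, as $\varepsilon\to0$, the sample size at which the test detects $(1+\varepsilon h)Q$ is of order $1/(\varepsilon^2e(A,h))$.

### 2.2 Partial transposition

For operators on a tensor product of $n$ Euclidean spaces, let $\Gamma_F$ be the linear map that transposes the factors indexed by $F$. Each $\Gamma_F$ is an isometry for $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. We call an operator *invariant* if every $\Gamma_F$ fixes it. The invariant operators are spanned by the products $x_1x_1^\top\otimes\dots\otimes x_nx_n^\top$, and the orthogonal projection onto them is

$$\mathcal S=2^{-n}\sum_F\Gamma_F .$$

All these maps preserve the trace and commute with compression to a tensor product of subspaces. If $n=2$ and $W$ is symmetric, we write $W'=\Gamma_{\{1\}}W=\Gamma_{\{2\}}W$, so that $\mathcal SW=(W+W')/2$.

**Lemma 2.** *A kernel $\mathfrak I$ is $n$-symmetric if and only if $K_{\mathfrak I}$ is invariant. For $k=n$, the operators $A_{\mathfrak I}$ of admissible kernels are all the positive operators on $H$, and those of PDI$_n$ kernels are all the invariant positive operators on $H$.*

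*Proof.* Exchanging $u_i$ and $v_i$ acts on $K_{\mathfrak I}$ as $\Gamma_{\{i\}}$. This is clear for products of arbitrary kernels on the $X_i$, and follows in general by linearity. Compression to $H$ preserves invariance. Conversely, an operator on $H$ extended by zero is the integral operator of a kernel, and this extension preserves invariance. ∎

We use two standard inequalities. Let $h=\sum_as_a\,e_a\otimes f_a$ be the singular value decomposition of a unit vector of $E_1\otimes E_2$. Put

$$R=\sum_as_a\,e_ae_a^\top,\qquad \widetilde R=\sum_as_a\,f_af_a^\top,$$

so that $\|R\|_2=\|\widetilde R\|_2=1$. The operator $(hh^\top)'$ sends $e_a\otimes f_b$ to $s_as_b\,e_b\otimes f_a$ and vanishes on the orthogonal complement of these vectors (compare Vidal and Werner, 2002). Hence

$$-R\otimes\widetilde R\ \preceq\ (hh^\top)'\ \preceq\ R\otimes\widetilde R.\tag{5}$$

Next, let $W=T^\top T$ be positive and let $\Pi_a$ be orthogonal projections with sum $I$. Then

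$$\|W\|_2=\Big\|\sum_aT\Pi_aT^\top\Big\|_2\le\sum_a\|T\Pi_aT^\top\|_2=\sum_a\|\Pi_aW\Pi_a\|_2.\tag{6}$$

### 2.3 Composition of quadratic forms

If $s=2^{4a+b}m$ with $m$ odd and $0\le b\le3$, put $\rho(s)=8a+2^b$. Then $\rho(s)\le s$, with equality only for $s=1,2,4,8$. The following is the Hurwitz–Radon theorem (see Shapiro, 2000).

**Theorem 3.** *There is a linear map $O$ from $\mathbb R^r$ to the real $s\times s$ matrices with $O(x)^\top O(x)=\|x\|^2I$ for all $x$ if and only if $r\le\rho(s)$.*

## 3 Two prices of $n$-symmetry

Until Corollary 18 we take $k=n$. By Lemma 2, our question takes the following form.

**Definition 4.** The *uniform price* $U(d_1,\dots,d_n)$ is the least $C$ with this property: for every nonzero positive $A$ on $H$ there is a nonzero invariant positive $B$ such that

$$e(A,h)\le C\,e(B,h)\quad\text{for all }h\in H.$$

The *pointwise price* $V(d_1,\dots,d_n)$ is defined in the same way, except that $B$ may depend on $h$. When all $d_i$ equal $d$, we write $U_n(d)$ and $V_n(d)$.

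Neither price depends on $Q$. For a unit vector $h$, the largest value of $e(A,h)$ is $1$, attained at $A=hh^\top$. Hence $1/V$ is the minimum over unit vectors of

$$e^*(h)=\max\{e(B,h):\ B\ne0\text{ invariant and positive}\}.$$

The uniform price has a dual description.

**Lemma 5.** *$U(d_1,\dots,d_n)$ is the maximum of $\|W\|_2/\|\mathcal SW\|_2$ over the nonzero positive operators $W$ on $H$.*

*Proof.* After rescaling, $C$ has the property in Definition 4 if and only if each positive $A$ with $\|A\|_2=1$ has an invariant majorant $B\succeq A$ with $\|B\|_2\le C$. If this holds, take $A=W/\|W\|_2$. Then

$$\|W\|_2=\langle A,W\rangle\le\langle B,W\rangle=\langle B,\mathcal SW\rangle\le C\|\mathcal SW\|_2 .$$

Suppose instead that some $A$ has no such majorant. The compact convex set of invariant $B$ with $\|B\|_2\le C$ is then strictly separated from the closed convex set $\{Y:Y\succeq A\}$. So there is a symmetric $W$ with

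$$C\|\mathcal SW\|_2<\inf_{Y\succeq A}\langle Y,W\rangle .$$

The infimum is finite only if $W$ is positive. In that case it equals $\langle A,W\rangle\le\|W\|_2$. ∎

For two variables and one alternative, the best PDI kernel can be written down.

**Theorem 6.** *Let $h\in H_1\otimes H_2$ be a unit vector with singular values $s_a$, and put $\sigma=\sum_as_a^4$. Then*

$$e^*(h)=\sqrt{(1+2\sigma)/3}.$$

*Consequently $V(d_1,d_2)=\sqrt{3d_1/(d_1+2)}$ when $d_1\le d_2$. Moreover, every positive $W$ on $H_1\otimes H_2$ satisfies $\|W\|_\infty\le\sqrt3\,\|\mathcal SW\|_2$.*

*Proof.* The operator $B_h=hh^\top+(hh^\top)'+R\otimes\widetilde R$ is invariant, and it is positive by (5). Its three terms have norm $1$ and pairwise inner products $\sigma$. Thus $\|B_h\|_2^2=3+6\sigma$ and $\langle B_hh,h\rangle=1+2\sigma$, so $B_h$ has the stated efficiency.

For any invariant positive $B$, inequality (5) gives

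$$\langle B,hh^\top\rangle=\langle B,(hh^\top)'\rangle\le\langle B,R\otimes\widetilde R\rangle .$$

Hence $3\langle Bh,h\rangle\le\langle B,B_h\rangle\le\|B\|_2\sqrt{3+6\sigma}$, and $B_h$ is optimal. The least possible value of $\sigma$ is $1/d_1$.

Finally, let $h$ be a top unit eigenvector of $W$. Then $W\succeq\|W\|_\infty hh^\top$, so

$$\|W\|_\infty\langle B_hh,h\rangle\le\langle B_h,W\rangle\le\|B_h\|_2\|\mathcal SW\|_2 .$$

Since $e(B_h,h)\ge1/\sqrt3$, the last claim follows. ∎

Adding a variable has a controlled effect. In agreement with Lemma 5, we put $U(d)=1$ for a single variable.

**Lemma 7.** *For $n\ge2$ we have $U(d_1,\dots,d_n)\le\sqrt{d_1}\,U(d_2,\dots,d_n)$. For $n\ge3$ the same inequality holds for $V$.*

*Proof.* Fix an orthonormal basis $(e_a)$ of $H_1$, and let $W_{aa}$ be the diagonal blocks of a positive $W$. The diagonal blocks of $\mathcal SW$ are the $\mathcal SW_{aa}$. With $U=U(d_2,\dots,d_n)$, inequality (6) gives

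$$\|W\|_2\le\sum_a\|W_{aa}\|_2\le U\sqrt{d_1}\Big(\sum_a\|\mathcal SW_{aa}\|_2^2\Big)^{1/2}\le U\sqrt{d_1}\,\|\mathcal SW\|_2.\tag{7}$$

For the second claim write $h=\sum_ae_a\otimes h_a$. Choose invariant positive $B_a$ with $\|B_a\|_2=1$ and $\langle B_ah_a,h_a\rangle\ge\|h_a\|^2/V(d_2,\dots,d_n)$. Then $B=\sum_ae_ae_a^\top\otimes B_a$ is invariant and positive, has norm $\sqrt{d_1}$, and gives the bound. ∎

The next lemma links the pointwise price to the uniform price for fewer variables.

**Lemma 8.**

*(i) Let $W$ and $\widetilde W$ be nonzero positive operators on $H_1\otimes\dots\otimes H_p$ and $H_{p+1}\otimes\dots\otimes H_n$. If they have the same nonzero eigenvalues, with multiplicities, then*

$$V(d_1,\dots,d_n)\ge\frac{\|W\|_2}{\|\mathcal SW\|_2}\cdot\frac{\|\widetilde W\|_2}{\|\mathcal S\widetilde W\|_2}.$$

*(ii) $V_3(d)\le4+3U_2(d)$.*

*Proof.* (i) Normalize so that $\|W\|_2=\|\widetilde W\|_2=1$. Choose a unit vector $h$ whose operators $R,\widetilde R$ for this splitting are $W,\widetilde W$. For invariant positive $B$, inequality (5) gives

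$$\langle Bh,h\rangle=\langle B,\Gamma_{\{1,\dots,p\}}(hh^\top)\rangle\le\langle B,W\otimes\widetilde W\rangle=\langle B,\mathcal SW\otimes\mathcal S\widetilde W\rangle .$$

So $e^*(h)\le\|\mathcal SW\|_2\|\mathcal S\widetilde W\|_2$.

(ii) Let $h$ be a unit vector. Let $R_i,\widetilde R_i$ correspond to the splitting of the $i$th factor from the other two. Choose an invariant $B_i\succeq\widetilde R_i$ with $\|B_i\|_2\le U_2(d)$, and put

$$B=hh^\top+\sum_{i=1}^3\big(\Gamma_{\{i\}}(hh^\top)+R_i\otimes B_i\big)=4\,\mathcal S(hh^\top)+\sum_{i=1}^3R_i\otimes B_i .$$

This operator is invariant and has norm at most $4+3U_2(d)$. By (5), $B\succeq hh^\top$. ∎

We can now decide exactly when the bound that comes from Lemma 7 is attained.

**Theorem 9.** *Let $d_1\le\dots\le d_n$.*

*(i) $U(d_1,\dots,d_n)\le\sqrt{d_1\cdots d_{n-1}}$. Equality holds if and only if $d_{n-1}\le\rho(s)$ for some $s\le d_n$. In particular, $U_n(d)=d^{(n-1)/2}$ if and only if $d\in\{1,2,4,8\}$.*

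*(ii) For $n\ge3$, $V(d_1,\dots,d_n)\le\sqrt{3d_1\cdots d_{n-2}}$. If $d_{n-2}\le\rho(s)$ for some $s\le d_{n-1}$, then also $V(d_1,\dots,d_n)\ge\sqrt{d_1\cdots d_{n-2}}$.*

*Proof.* Both upper bounds follow from Lemma 7 and Theorem 6.

Suppose that $d_{n-1}\le\rho(s)$ with $s\le d_n$, and put $D=d_1\cdots d_{n-1}$. Regard $H_1,\dots,H_{n-1}$ as subspaces of $\mathbb R^{d_{n-1}}$, and $\mathbb R^s$ as a subspace of $H_n$. With $O$ as in Theorem 3, define

$$T(x_1\otimes\dots\otimes x_{n-1}\otimes y)=O(x_1)\cdots O(x_{n-1})\,y,\qquad y\in\mathbb R^s,$$

and let $W=T^\top T$. Since $T$ preserves the norm of product vectors, $\mathcal SW$ is the identity of a space of dimension $Ds$. Also $TT^\top=DI_s$. Hence $\|W\|_2^2=D^2s$ and $\|\mathcal SW\|_2^2=Ds$, which gives equality in (i). This $W$ has rank $s$. The same construction on the first $n-1$ factors, together with Lemma 8(i), therefore gives the lower bound in (ii).

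Conversely, suppose that equality holds in (i). By Lemma 7, $U(d_{n-1},d_n)=\sqrt{d_{n-1}}$, so we may assume $n=2$. Let $W=T^\top T$ be extremal, with $T$ onto $\mathbb R^s$, and write $T_xy=T(x\otimes y)$. Equality holds throughout (7) for every orthonormal basis $(e_a)$.

By (6), equality in the first two steps of (7) forces the operators $T_{e_a}T_{e_a}^\top$ to be equal. Thus $T_xT_x^\top=TT^\top/d_1$ for every unit $x$. In particular $T_x$ has rank $s$, and $s\le d_2$.

Equality in the last step says that $T_x^\top T_z+T_z^\top T_x=0$ whenever $x\perp z$. Applying this to the sum and the difference of two unit vectors shows that $P=T_x^\top T_x$ is the same for all unit $x$. On the range of $P$, which has dimension $s$, the maps $O(x)=T_xP^{-1/2}$ satisfy the identity in Theorem 3. Hence $d_1\le\rho(s)$. ∎

The largest value of $\rho(s)$ for $s\le d$ is of order $\log d$. So Theorem 9 only places $U_2(d)$ between a multiple of $\sqrt{\log d}$ and $\sqrt d$. The next two sections improve each side by a power of $d$.

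## 4 A polynomial lower bound

Throughout this section

$$\theta=\tfrac14\log_2\tfrac43=0.1037\ldots$$

We construct a matrix that is almost negative although its partial transpose is positive. The first ingredient is the cone over an elliptic quadric. Its character sums are classical, and its Cayley graph plays the role of the graphs of Elphick and Linz (2024).

**Lemma 10.** *Let $q\ge2$ be a power of $2$. In the additive group $\mathbb G=\mathbb F_q\times\mathbb F_{q^2}\times\mathbb F_q$, consider*

$$S=\{t\,(1,z,z^{q+1}):\ t\in\mathbb F_q\setminus\{0\},\ z\in\mathbb F_{q^2}\}.$$

*Then $|S|=(q-1)q^2$, and $\sum_{g\in S}\chi(g)\le q$ for every nontrivial character $\chi$ of $\mathbb G$.*

*Proof.* The cardinality is clear. Fix a nontrivial additive character $\psi$ of $\mathbb F_q$. Then

$$\chi(x,z,y)=\psi\big(ax+bz+(bz)^q+cy\big)$$

for some $a,c\in\mathbb F_q$ and $b\in\mathbb F_{q^2}$, not all zero. Summing first over $t$ gives $\sum_{g\in S}\chi(g)=qm-q^2$, where $m$ is the number of roots in $\mathbb F_{q^2}$ of $a+bz+b^qz^q+cz^{q+1}$. This polynomial is nonzero, so $m\le q+1$. ∎

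The second ingredient is a representation of $\mathbb G$ by matrices with positive partial transposes and few common fixed vectors. We use the algebra spanned by products of swaps, familiar from tensor powers of Werner states (Werner, 1989; Audenaert et al., 2001). We write $\tau$ for the trace divided by the dimension.

**Lemma 11.** *Suppose that $q^4\le(4/3)^L$. There is a representation $\pi$ of $\mathbb G$ by symmetric orthogonal matrices on $\mathbb R^{2^L}\otimes\mathbb R^{2^L}$ such that:*

*(i) $\pi(g)'$ is positive and $\tau(\pi(g))>0$ for every $g$;*

*(ii) the projection $\Pi$ onto the vectors fixed by $\pi$ satisfies $\tau(\Pi)\le2q^{-4}$.*

*Proof.* Let $F$ be the swap $x\otimes y\mapsto y\otimes x$ on $\mathbb R^2\otimes\mathbb R^2$. Then $F^2=I$ and $\tau(F)=1/2$. Moreover $F'=\omega\omega^\top$, where $\omega=e_1\otimes e_1+e_2\otimes e_2$.

For $c\in\mathbb F_2^L$ let $F_c=F^{c_1}\otimes\dots\otimes F^{c_L}$. Grouping the first factors together and the second factors together, we regard $F_c$ as a matrix on $\mathbb R^{2^L}\otimes\mathbb R^{2^L}$. The map $c\mapsto F_c$ is a representation. Each $F_c'$ is a tensor product of positive matrices, and $\tau(F_c)=2^{-|c|}$, where $|c|$ is the Hamming weight.

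Choose an $\mathbb F_2$-linear map $\iota:\mathbb G\to\mathbb F_2^L$ uniformly at random, and put $\pi(g)=F_{\iota(g)}$. Then (i) holds. For $g\ne0$ the vector $\iota(g)$ is uniform, so $\mathbb E\,\tau(\pi(g))=(3/4)^L$. Since $\Pi=q^{-4}\sum_g\pi(g)$,

$$\mathbb E\,\tau(\Pi)\le q^{-4}+(3/4)^L\le2q^{-4}.$$

Some choice of $\iota$ therefore satisfies (ii). ∎

**Theorem 12.** *For every $d\ge1$, $U_2(d)\ge\frac14d^{\theta/2}\ge\frac14d^{1/20}$.*

*Proof.* Let $L=\lfloor\log_2d\rfloor$, and let $q\ge1$ be the largest power of $2$ with $q\le2^{\theta L}$. Then $q^4\le(4/3)^L$ and $q>\frac12(d/2)^\theta>\frac38d^\theta$. If $q=1$, the claim follows from $U_2(d)\ge1$. Otherwise put

$$M=\sum_{g\in S}\pi(g).$$

By Lemma 11(i), $M'$ is positive and

$$\tau(M^2)=\sum_{g_1,g_2\in S}\tau\big(\pi(g_1+g_2)\big)\ge|S|=(q-1)q^2 .$$

Decompose $\pi$ into characters. On the range of $\Pi$, the eigenvalue of $M$ is $|S|\le q^3$. All its other eigenvalues are at most $q$, by Lemma 10. Writing $M=M_+-M_-$ for the decomposition into positive and negative parts, we obtain

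$$\tau(M_+^2)\le q^6\,\tau(\Pi)+q^2\le3q^2 .$$

Now let $W=M'+M_-$. Both terms are positive, so $W$ is positive and $\|W\|_2\ge\|M'\|_2=\|M\|_2$. Since $\mathcal SM'=\mathcal SM$, we have $\mathcal SW=\mathcal SM_+$. Therefore

$$\frac{\|W\|_2^2}{\|\mathcal SW\|_2^2}\ge\frac{\|M\|_2^2}{\|M_+\|_2^2}\ge\frac{q-1}{3}\ge\frac q6>\frac{d^\theta}{16}.$$

Extend $W$ by zero to $\mathbb R^d\otimes\mathbb R^d$ and apply Lemma 5. ∎

**Remark 13.** No nonnegative combination $M=\sum_ca_cF_c$ gives a better exponent in this argument. This follows from the triangle counting method of Zhang (2024). Put $s_\pm=\tau(M_\pm^2)$. We have $\tau(M)\ge0$ and $\tau(M^3)\ge0$. The eigenvalue $\|M\|_\infty=\sum_ca_c$ occurs on a subspace of relative dimension $(3/4)^L$. Hence

$$s_-^2\le\tau(M_-)\tau(M_-^3)\le\tau(M_+)\tau(M_+^3)\le\|M\|_\infty s_+^{3/2}\le(4/3)^{L/2}s_+^2,$$

that is, $s_-\le2^{\theta L}s_+$.

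## 5 A power saving in the upper bound

The idea of this section is a parity argument. We find a sum of squares that contains three copies of $W$ and does not change when all three are partially transposed. If $W'$ is close to $-W$, this sum is close to its own negative, and so it is small. Two applications of the Cauchy–Schwarz inequality show that it controls $\operatorname{tr}W^3$.

For an operator $P$ on $E_1\otimes E_2$, we write $P(i,j;\bar i,\bar j)$ for the entry in row $(i,j)$ and column $(\bar i,\bar j)$. Its *realignment* $\widehat P$ has the same entries, with rows $(i,\bar i)$ and columns $(j,\bar j)$. Thus $\|\widehat P\|_2=\|P\|_2$ and

$$\|\widehat P\|_\infty=\max\{\langle P,C\otimes D\rangle:\ \|C\|_2=\|D\|_2=1\}.$$

We denote the partial traces by $\operatorname{tr}_1$ and $\operatorname{tr}_2$.

**Lemma 14.** *Let $P$ be a positive operator on $E_1\otimes E_2$. Then*

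*(i) $\|\widehat P\|_\infty^2\le\|\operatorname{tr}_1P\|_\infty\|\operatorname{tr}_2P\|_\infty$;*

*(ii) $\|\widehat P\|_\infty\le\|\mathcal SP\|_2$.*

*Proof.* Write $P=\sum_av_av_a^\top$. Then $\langle P,C\otimes D\rangle=\sum_a\langle(C^\top\otimes I)v_a,(I\otimes D)v_a\rangle$. By Cauchy–Schwarz, its square is at most $\langle\operatorname{tr}_2P,CC^\top\rangle\langle\operatorname{tr}_1P,D^\top D\rangle$. This proves (i).

For any matrix $Y$, put $|Y|=(Y^\top Y)^{1/2}$. The singular value decomposition and Cauchy–Schwarz give $\langle P,Y\rangle^2\le\langle P,|Y|\rangle\langle P,|Y^\top|\rangle$. When $Y=C\otimes D$, both $|Y|$ and $|Y^\top|$ are invariant. So each factor on the right is at most $\|\mathcal SP\|_2\|Y\|_2$, which proves (ii). ∎

A *flattening* of $W$ is any matrix obtained by dividing its four indices into a nonempty group of row indices and a nonempty group of column indices. Up to the order of rows and columns, $W$ and $W'$ have the same flattenings.

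**Lemma 15.** *Let $W_0$ be positive on $\mathbb R^d\otimes\mathbb R^d$, with $\|\mathcal SW_0\|_2\le1$. There is a positive $W$ such that $\|\mathcal SW\|_2\le1$, $\|W\|_2\ge\frac12\|W_0\|_2$, and every flattening of $W$ has operator norm at most $4$.*

*Proof.* For $m=1,2$, let $M_m$ be the flattening of $W_0$ whose only row index is the $m$th index. Let $E_m$ be the spectral projection of $M_mM_m^\top$ for the eigenvalues larger than $16$. Its rank is at most $\|W_0\|_2^2/16$. Put

$$\Pi_0=(I-E_1)\otimes(I-E_2),\qquad\Pi_1=E_1\otimes I,\qquad\Pi_2=(I-E_1)\otimes E_2 .$$

Each compression $\Pi_mW_0\Pi_m$ is positive, and its image under $\mathcal S$ has norm at most $1$. By Lemma 5 and Theorem 9(i),

$$\|\Pi_mW_0\Pi_m\|_2\le\sqrt{\operatorname{rank}E_m}\le\tfrac14\|W_0\|_2,\qquad m=1,2 .$$

By (6), the operator $W=\Pi_0W_0\Pi_0$ satisfies $\|W\|_2\ge\frac12\|W_0\|_2$.

For $m=1,2$, the flattening of $W$ that isolates the $m$th index is $(I-E_m)M_m$ times a projection. Its norm is therefore at most $4$. The third and fourth indices are covered by the symmetry of $W$. Up to transposition and reordering, the remaining flattenings are $W$, $W'$ and $\widehat W$. Theorem 6 gives $\|W\|_\infty\le\sqrt3$, so $W'=2\mathcal SW-W$ has operator norm at most $2+\sqrt3$. Lemma 14(ii) gives $\|\widehat W\|_\infty\le1$. ∎

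**Theorem 16.** *For every $d\ge1$, $U_2(d)\le6\,d^{7/15}$.*

*Proof.* Let $W$ be as in the conclusion of Lemma 15, and put $Z=\mathcal SW$ and $r=\|W\|_2$. By Lemmas 5 and 15, it suffices to prove that $r\le3d^{7/15}$.

By Theorem 9(i), $r\le\sqrt d$. The operators $W$ and $Z$ have the same trace and the same partial traces. Since $\|Z\|_2\le1$, it follows that

$$\operatorname{tr}W\le d,\qquad\|\operatorname{tr}_1W\|_2\le\sqrt d,\qquad\|\operatorname{tr}_2W\|_2\le\sqrt d.\tag{8}$$

*Step 1: reduction to one trace.* Define the symmetric matrix $G=((W')^2)'$. Its entries are

$$G(i,j;\bar i,\bar j)=\sum_{u,w}W(i,w;u,\bar j)\,W'(u,w;\bar i,j).\tag{9}$$

This exhibits $G$ as a composition of two flattenings, each tensored with an identity. The first maps $\bar i$ to $(u,w,j)$, and the second maps $(u,w,\bar j)$ to $i$. Hence $\|G\|_\infty\le16$. Also $\|G\|_2=\|(W')^2\|_2\le4r$, so $\|G^2\|_2\le64r$.

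Since $W+W'=2Z$, we have

$$W^3+(W')^3=2Z(W')^2-2WZW'+2W^2Z .$$

Each term on the right has trace at most $8r$ in absolute value. Moreover $\operatorname{tr}(W')^3=\operatorname{tr}(WG)$. Thus

$$\operatorname{tr}W^3\le24r+|\operatorname{tr}(WG)|.\tag{10}$$

Put $J=\operatorname{tr}(W'G^2)$. By Cauchy–Schwarz, (8) and $W=2Z-W'$,

$$\big(\operatorname{tr}(WG)\big)^2\le\operatorname{tr}W\cdot\operatorname{tr}(WG^2)\le d\,(128r+|J|).\tag{11}$$

*Step 2: $J$ as an inner product.* Choose $d\times d$ matrices $v_a$ such that $W(i,j;\bar i,\bar j)=\sum_av_a(i,j)v_a(\bar i,\bar j)$. The number $J$ is the sum over $i_0,i_2,i_3,j_0,j_1,j_2$ of the product of the following three entries, where the last two are expanded by (9):

$$\begin{aligned}
W'(i_0,j_2;i_2,j_0)&=\sum_b v_b(i_0,j_0)\,v_b(i_2,j_2),\\
G(i_0,j_2;i_3,j_1)&=\sum_{a,i_1,j_4}v_a(i_0,j_4)\,v_a(i_1,j_1)\,W'(i_1,j_4;i_3,j_2),\\
G(i_3,j_1;i_2,j_0)&=\sum_{c,i_4,j_3}v_c(i_3,j_3)\,v_c(i_4,j_0)\,W'(i_4,j_3;i_2,j_1).
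\end{aligned}$$

Collecting the factors that contain $i_0$ or $j_0$, we find $J=\sum_{a,b,c}\langle f_{abc},g_{abc}\rangle$. Here $f_{abc}=v_cv_b^\top v_a$ and

$$g_{abc}(i_4,j_4)=\sum_{\substack{i_1,i_2,i_3\\ j_1,j_2,j_3}}v_a(i_1,j_1)\,v_b(i_2,j_2)\,v_c(i_3,j_3)\,W'(i_1,j_4;i_3,j_2)\,W'(i_4,j_3;i_2,j_1).$$

As matrices, $\sum_av_av_a^\top=\operatorname{tr}_2W$ and $\sum_cv_c^\top v_c=\operatorname{tr}_1W$. So (8) gives

$$\sum_{a,b,c}\|f_{abc}\|_2^2=\langle W,\operatorname{tr}_2W\otimes\operatorname{tr}_1W\rangle=\langle Z,\operatorname{tr}_2W\otimes\operatorname{tr}_1W\rangle\le d.\tag{12}$$

*Step 3: the parity argument.* Define positive operators on $(\mathbb R^d)^{\otimes3}$ by

$$\begin{aligned}
P_1(i_1,j_2,i_3;\bar i_1,\bar j_2,\bar i_3)&=\sum_{j_4}W'(i_1,j_4;i_3,j_2)\,W'(\bar i_1,j_4;\bar i_3,\bar j_2),\\
P_2(j_1,i_2,j_3;\bar j_1,\bar i_2,\bar j_3)&=\sum_{i_4}W'(i_4,j_3;i_2,j_1)\,W'(i_4,\bar j_3;\bar i_2,\bar j_1).
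\end{aligned}$$

Consider the trilinear form

$$\Phi(Y_1,Y_2,Y_3)=\sum P_1(i_1,j_2,i_3;\bar i_1,\bar j_2,\bar i_3)\,P_2(j_1,i_2,j_3;\bar j_1,\bar i_2,\bar j_3)\prod_{m=1}^3Y_m(i_m,j_m;\bar i_m,\bar j_m),$$

where the sum is over all twelve indices. Expanding the squares gives

$$\sum_{a,b,c}\|g_{abc}\|_2^2=\Phi(W,W,W).$$

Exchange the names of $(i_1,j_2,i_3)$ and $(\bar i_1,\bar j_2,\bar i_3)$. This preserves $P_1$, does not involve $P_2$, and turns each of the three arguments $W$ into $W'$. Hence $\Phi(W,W,W)=\Phi(W',W',W')$. Substituting $Z=(W+W')/2$ and cancelling, we deduce that

$$\Phi(W,W,W)=\Phi(Z,W,W)-\Phi(W',Z,W)+\Phi(W',W',Z).\tag{13}$$

Consider the term in which $Z$ is the $m$th argument. Realign $P_1$ and $P_2$ with respect to the splitting of their $m$th factor from the other two. The term then equals $\operatorname{tr}(\widehat P_1^\top\widehat Z\widehat P_2K)$, possibly with $\widehat Z^\top$ in place of $\widehat Z$. Here $K$ is the Kronecker product of the realignments of the other two arguments, each possibly transposed.

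The realignments of $W$ and $W'$ differ by a permutation of rows, so $\|K\|_\infty\le1$ by Lemma 14(ii). Both partial traces of $P_1$ for this splitting have the form $MM^\top$, with $M$ a flattening of $W'$. So $\|\widehat P_1\|_\infty\le16$ by Lemma 14(i). The operator $P_2$ also has this form, so $\|\widehat P_2\|_2\le4r$. Each term of (13) is therefore at most

$$\|\widehat P_1\|_\infty\|Z\|_2\|\widehat P_2\|_2\le64r$$

in absolute value. Together with (12), this gives $|J|\le\sqrt{192\,dr}\le14\sqrt{dr}$.

*Step 4: conclusion.* Since $r\le d$, inequality (11) gives $|\operatorname{tr}(WG)|\le12\,d^{3/4}r^{1/4}$. Then (10) gives $\operatorname{tr}W^3\le36\,d^{3/4}r^{1/4}$. Finally,

$$r^4=(\operatorname{tr}W^2)^2\le\operatorname{tr}W\cdot\operatorname{tr}W^3\le36\,d^{7/4}r^{1/4}.$$

Hence $r\le36^{4/15}d^{7/15}<3\,d^{7/15}$. ∎

## 6 Several variables and kernels of order $k$

The bounds for two variables now extend to any number of variables.

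**Theorem 17.** *There are constants $c_n>0$ such that, for every $d\ge1$,*

$$c_n\,d^{(n-1)/40}\le U_n(d)\le6\,d^{(n-1)/2-1/30}\qquad(n\ge2),$$

$$c_n\,d^{(n-2)/40}\le V_n(d)\le22\,d^{(n-2)/2-1/30}\qquad(n\ge3).$$

*Proof.* The upper bounds follow from Theorem 16, Lemma 8(ii) and Lemma 7.

For the lower bounds, let $W_d$ attain the maximum in Lemma 5 for $U_2(d)$. The ratio $\|W\|_2/\|\mathcal SW\|_2$ is multiplicative under tensor products over disjoint groups of variables. On unused variables we place projections of rank one, which change neither this ratio nor the nonzero eigenvalues. Thus $U_n(d)\ge U_2(d)^{\lfloor n/2\rfloor}$, and Theorem 12 applies.

For $V_n$, write $n=4m+\ell$ with $0\le\ell\le3$. In Lemma 8(i), let each of $W$ and $\widetilde W$ contain $m$ copies of $W_d$. If $\ell=3$, add to $W$ a copy of $W_{\lfloor\sqrt d\rfloor}$ on two further variables. This operator has rank at most $d$, so we can add to $\widetilde W$ an operator with the same nonzero eigenvalues on the last variable. We obtain

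$$V_n(d)\ge U_2(d)^{2m}\quad(\ell\le2),\qquad V_n(d)\ge U_2(d)^{2m}\,U_2(\lfloor\sqrt d\rfloor)\quad(\ell=3).$$

By Theorem 12, the resulting exponents are $4m/40$ and $(4m+1)/40$, respectively. In each case the exponent is at least $(n-2)/40$. ∎

For $2\le k\le n$, define $U_{n,k}(d)$ and $V_{n,k}(d)$ as in Definition 4. Now $h$ ranges over $\mathcal H_k$, the operator $A$ comes from an admissible kernel of order $k$, and $B$ comes from a PDI$_k$ kernel. The case $k=2$ is the test of joint independence.

**Corollary 18.** *For $2\le k\le n$,*

$$U_n(d)\le U_{n,k}(d)\le U_n(d+1),\qquad V_n(d)\le V_{n,k}(d)\le V_n(d+1).$$

*In particular, the exponents of Theorem 17 hold for every order $k$.*

*Proof.* For the lower bounds, consider only $h\in H$ and operators $A$ supported on $H$. Let $B$ come from a PDI$_k$ kernel. Its compression to $H$ is positive, and it is invariant by Lemma 2. Compression preserves $\langle Bh,h\rangle$ and does not increase the Hilbert–Schmidt norm. So $B$ does no better on $H$ than an invariant positive operator on $H$.

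For the upper bounds, extend $A$ by zero to $L^2(Q)$. This is a tensor product of spaces of dimension $d+1$. Choose an invariant positive operator on it as in Definition 4. By Lemma 2, this operator is $K_{\mathfrak I}$ for a PDI$_k$ kernel $\mathfrak I$. Compressing it to $\mathcal H_k$ does not decrease its efficiency in the directions of $\mathcal H_k$. ∎

## 7 Discussion and Future Work

**The exponent.** By (3), $\log U_2(d)/\log d$ stays away from both $0$ and $1/2$ for large $d$. We do not know whether it converges. Our polynomial bounds improve on Theorem 9 only for very large $d$, and all our statements concern the worst case near independence. Remark 13 shows that a better lower exponent needs more than nonnegative combinations of the swaps $F_c$.

**Composition formulas.** Let $T:\mathbb R^d\otimes\mathbb R^d\to\mathbb R^m$ satisfy $\|T(x\otimes y)\|=\|x\|\|y\|$. Then $W=T^\top T$ has $\mathcal SW=I$, trace $d^2$ and rank at most $m$. Lemma 5 gives $U_2(d)^2\ge d^2/m$. The uniform price is therefore a relaxation of Hurwitz's problem on sums of squares, in which no exact identity is required. For that problem, Hrubeš et al. (2013) proved that $m$ is at least of order $d^{6/5}$ over the integers. Hrubeš (2024) achieved $m=O(d^{1.62})$ over the complex numbers, where $T^\top T$ need not be positive. Neither of these results yields a bound in (3).

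**Complete $n$-symmetry.** For $k<n$, Guella (2024) often imposes the stronger hypothesis of complete $n$-symmetry. The lower bounds of Corollary 18 apply to this smaller class. Our upper bounds do not address it, and its additional cost remains to be determined.

## A Efficiency and sample size

*Proof of Lemma 1.* The map $P\mapsto\Lambda_k^n[P]$ is polynomial. We first compute its derivative at $Q$. Let $g\in H_F$ with $F\ne\emptyset$, and let $P=(1+\varepsilon g)Q$. Every $P_\pi$ equals either $P$ or $Q$.

If $|F|<k$, the density of $\Lambda_k^n[P]$ lies in $\mathcal H_k$ and depends on fewer than $k$ coordinates, so it is zero. In particular $\Lambda_k^n[Q]=0$. If $|F|\ge k$, then $P_\pi=Q$ whenever all blocks of $\pi$ have fewer than $k$ elements. In that case $\Lambda_k^n[P]=\varepsilon gQ$. In terms of densities, the derivative is thus the orthogonal projection onto $\mathcal H_k$.

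By the multinomial central limit theorem and the delta method, $N\hat T_N$ converges in law to

$$Y_t=\langle A(\zeta+th),\zeta+th\rangle,$$

where $\zeta$ is a standard Gaussian vector in $\mathcal H_k$. This law has no atoms. So the limiting power is $\Pr(Y_t>y_\alpha)$, where $y_\alpha$ is the $1-\alpha$ quantile of $Y_0$.

Normalize so that $\|A\|_2=1$, and put $s=t^2e(A,h)$. Since $A^2\preceq A$, we have $t^2\|Ah\|^2\le s$. Therefore

$$\mathbb E\,Y_t=\operatorname{tr}A+s,\qquad\operatorname{Var}Y_0=2,\qquad\operatorname{Var}Y_t\le2+4s,\qquad\mathbb E(Y_t-Y_0)^2\le s^2+4s .$$

Chebyshev's inequality gives $y_\alpha\le\operatorname{tr}A+\sqrt{2/\alpha}$. For $s>\sqrt{2/\alpha}$, a second application gives

$$\Pr(Y_t\le y_\alpha)\le\frac{2+4s}{(s-\sqrt{2/\alpha})^2}.$$

This is less than $1-\beta$ once $s$ exceeds a constant depending only on $\alpha$ and $\beta$.

For the other direction we use Theorem 8 of Carbery and Wright (2001). It provides an absolute constant $C_0$ such that $\Pr(|p(\zeta)|\le\eta\|p(\zeta)\|_{L^2})\le C_0\sqrt\eta$ for every nonzero polynomial $p$ of degree at most two and every $\eta>0$. The $L^2$ norm of $Y_0-y_\alpha$ is at least $\sqrt2$, so

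$$\Pr(Y_t>y_\alpha)\le\Pr(Y_0>y_\alpha-\eta)+\Pr(Y_t-Y_0>\eta)\le\alpha+C_0\sqrt\eta+\frac{s^2+4s}{\eta^2}.$$

Choose $\eta$ so that $C_0\sqrt\eta=(\beta-\alpha)/2$. The right side is then less than $\beta$ whenever $s$ is below a constant depending only on $\alpha$ and $\beta$. ∎
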